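# Gap-Nudge: Improving upon FCFS in the M/G/1 from Job Sizes and the Arrival Rate Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nudge policy shows that First-Come First-Served (FCFS) can be beaten at every percentile of response time, provided the policy is tuned to the job size distribution. FCFS, however, needs no tuning. How much must a scheduler know about its workload before it can safely abandon FCFS?

We study this question in the M/G/1 queue, for schedulers that see each job's size but keep no memory across busy periods. We introduce Gap-Nudge, a simple swapping rule whose only parameter is a positive lower bound on the arrival rate. This one policy stochastically improves upon FCFS for *every* non-deterministic job size distribution, whether light-tailed or heavy-tailed. If the arrival rate is known exactly, a second policy has the same guarantee and also attains the optimal asymptotic tail for every class I (light-tailed) distribution. Finally, some knowledge is necessary: a work-conserving policy of this kind that is never worse than FCFS in any M/G/1 queue must almost surely complete every job exactly when FCFS does.

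## 1 Introduction

### 1.1 The Case for Scheduling without Tuning

Grosof, Yang, Scully and Harchol-Balter [1] showed that an occasional swap of two adjacent jobs can reduce $\mathbf P\{T>t\}$ for all $t$ at once, where $T$ is response time. Their policy, Nudge, lets a small job pass a large job that is waiting directly ahead of it.

The order of quantifiers in their theorem matters. The job size distribution is fixed first, and the meanings of "small" and "large" are chosen afterwards. Every fixed choice is worse than FCFS on some other workload. The same is true of the tail-optimal Boost policy [4] with its parameter held fixed (Proposition 8.1).

An operator who does not trust a workload model therefore still has a reason to keep FCFS. We ask:

> *Can a single policy stochastically improve upon FCFS for all job size distributions at once? If so, what does it need to know?*

Following Wierman and Zwart [7], we consider *non-learning* policies, which retain nothing from earlier busy periods. Their guarantees hold in expectation for each busy period separately. They need no training phase, and they survive changes of workload between busy periods.

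### 1.2 The Obstacle: Every Swap Hurts at Some Threshold

Swapping two adjacent jobs always increases the larger of their two response times. So each swap does harm at some threshold $t$, and other swaps, made when the queue is longer, must offset that harm.

Whether longer queues are frequent enough depends on the distribution. Even at a fixed arrival rate, the waiting time tail can decay arbitrarily quickly. The jobs responsible for long queues may also be very unlike typical jobs. Bounds on the waiting time density, which drive the proof in [1], are therefore not uniform over distributions.

### 1.3 Our Answer: Gap-Nudge

It is enough to know a number $\lambda_0>0$ that is at most the arrival rate.

Suppose a job of size $s$ arrives directly behind a waiting job of size $\ell>s$ that has not yet been swapped. Let $a$ be the last interarrival time, and let $\sigma$ be the sum of the last two. Gap-Nudge swaps the two jobs if

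$$a<\frac{\sigma}{16}\min\{1,\ \lambda_0\sigma,\ \lambda_0(\ell-s)\}.$$

Our analysis never computes a waiting time distribution. We charge each harmful arrival pattern to helpful patterns that contain *one extra job*. The bound on the arrival rate ensures that an extra job is likely enough to appear. Its size is unknown, but any three sizes can arrive in the order median, largest, smallest, and that order turns out to be helpful enough.

### 1.4 Contributions and Roadmap

Sections 3 and 4 give the model and the precise statements. All results concern the stable M/G/1 with known job sizes and non-learning, work-conserving policies.

- In Section 5, we prove that Gap-Nudge stochastically improves upon FCFS for every non-deterministic job size distribution and every arrival rate $\lambda\ge\lambda_0$.
- In Section 6, we construct Guarded Boost, which depends only on the exact arrival rate. It has the same guarantee at that rate and is strongly tail-optimal for every class I distribution.
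- In Section 7, we prove that no parameter-free policy has such a guarantee. If sizes are bounded away from $0$ and $\infty$, even knowing their distribution cannot replace a bound on the arrival rate.
- In Section 8, we discuss the practical scope of these results.

## 2 Prior Work

### 2.1 Stochastic Improvement: Guarantees Depend on the Distribution

Nudge stochastically improves upon FCFS for continuous class I distributions whose support extends down to zero [1, Theorem 4.2]. Its thresholds are computed from the distribution and the load. We borrow from [1] the rule that each job is swapped at most once, and the bookkeeping by events in which a response time crosses $t$.

Van Houdt [2] analyzes a generalization with two job types. He finds numerically that stochastic improvement occurs much more widely, but that asymptotic improvement does not imply it.

Other baselines can be improved with no parameters at all. The Fair Sojourn Protocol improves upon Processor Sharing [9], and SRPT improves upon Foreground-Background [10]. Theorem 4.3 shows that FCFS is different.

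### 2.2 Asymptotic Tails: Optimal, Given the Decay Rate

Nudge's tail constant was improved in [2, 3]. Yu and Scully [4] found the optimal constant and a policy, $\gamma$-Boost, that attains it. Later work treats unknown sizes [6] and schedulers that see only job types [5].

These policies depend on the workload, in particular through its decay rate $\gamma$. Simulations in [4] suggest robustness to errors in $\gamma$, and [5] gives a heavy-traffic tuning based on the arrival rate and low moments. Neither gives a guarantee for all distributions and thresholds.

Guarded Boost uses the idea from [4] of minimizing an exponential cost over a batch, and we rely on [4] for the lower bound. What we add is a way to use an estimate of $\gamma$ without being worse than FCFS at any threshold, for any distribution.

### 2.3 Unknown Workloads: Results for Other Objectives

No non-learning, parameter-free policy is tail-optimal for both light-tailed and heavy-tailed sizes [7], while knowledge of the load permits tail-robust scheduling [8]. For mean response time, one can build near-optimal policies from samples [11]. To our knowledge, the information needed for stochastic improvement upon FCFS has not been studied.

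## 3 Model

### 3.1 Notation

Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $S>0$, with law $F$, and $\rho=\lambda\mathbf E[S]<1$. Let $s_{\min}$ be the infimum of the support of $S$. The scheduler sees a job's size when it arrives.

**Definition 3.1.** A *non-learning policy* is a work-conserving rule that schedules each busy period as a fixed measurable function of a fresh random seed and of that period's job sizes and arrival times, measured from its start. Preemption is allowed.

A policy "knows" a parameter if this function may depend on it. The two policies we construct are nonpreemptive and do not look into the future.

Number the jobs from the start of a busy period. Job $n$ has size $S_n$ and arrives a time $A_n$, called its *gap*, after job $n-1$. Define

$$V_n=S_1+\sum_{j=2}^n(S_j-A_j),\qquad N=\min\{n:A_{n+1}\ge V_n\}.$$

The busy period has $N$ jobs, and $\mathbf E[N]=1/(1-\rho)$. For $n\le N$, the FCFS response time of job $n$ is $V_n$. Let $\mathcal F_n$ be generated by the sizes and gaps of the first $n$ jobs, so that $\{n\le N\}\in\mathcal F_n$.

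Write $T_n^\pi$ for job $n$'s response time under policy $\pi$, and $T^\pi$ for the steady-state response time. The *saving* of $\pi$ at threshold $t$ is

$$\Delta^\pi(t)=\mathbf E\Big[\sum_{n\le N}\big(\mathbf 1(V_n>t)-\mathbf 1(T_n^\pi>t)\big)\Big].$$

Let $R_n=\{n\le N,\ t<V_n\le t+1\}$. By renewal-reward [14],

$$\mathbf P\{T^{\rm FCFS}>t\}-\mathbf P\{T^\pi>t\}=(1-\rho)\Delta^\pi(t),\tag{1}$$

$$\mathbf P\{t<T^{\rm FCFS}\le t+1\}=(1-\rho)\sum_n\mathbf P\{R_n\}.\tag{2}$$

### 3.2 Stochastic Improvement

**Definition 3.2.** In a given queue, $\pi$ is *no worse than* FCFS if $\mathbf P\{T^\pi>t\}\le\mathbf P\{T^{\rm FCFS}>t\}$ for all $t$. As in [1], it *stochastically improves upon* FCFS if, in addition, the inequality is strict for all $t>s_{\min}$.

### 3.3 Class I Distributions and the Optimal Tail Constant

Only our asymptotic statements need light tails. We call $S$ *class I* if $s^*=\sup\{\theta:\mathbf E[e^{\theta S}]<\infty\}$ is positive and $\mathbf E[e^{\theta S}]\to\infty$ as $\theta\uparrow s^*$. In that case, $\lambda(\mathbf E[e^{\gamma S}]-1)=\gamma$ has a root $\gamma\in(0,s^*)$, and

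$$\mathbf P\{T^{\rm FCFS}>t\}\sim C_{\rm FCFS}\,e^{-\gamma t}.$$

We use two results of Yu and Scully. The Boost policy with function $b\ge0$ serves jobs in increasing order of arrival time minus $b(\text{size})$. If $\mathbf E[b(S)(e^{\gamma S}-1)]<\infty$, its tail is asymptotic to $C_be^{-\gamma t}$, where [4, Theorem 3.1]

$$\frac{C_b}{C_{\rm FCFS}}=\frac{\mathbf E[e^{\gamma(S-b(S))}]}{\mathbf E[e^{\gamma S}]}\exp\big(\lambda\mathbf E[b(S)(e^{\gamma S}-1)]\big).\tag{3}$$

The policy $\theta$-Boost uses $b_\theta(x)=-\theta^{-1}\log(1-e^{-\theta x})$. Let $C^*=C_{b_\gamma}$. Every policy $\pi$ satisfies [4, Theorem 5.1]

$$\liminf_{t\to\infty}e^{\gamma t}\,\mathbf P\{T^\pi>t\}\ge C^*.\tag{4}$$

A policy with tail asymptotic to $C^*e^{-\gamma t}$ is *strongly tail-optimal*.

### 3.4 Scheduling Algorithm: Gap-Nudge

Fix $\lambda_0>0$ and set

$$g(\sigma,d)=\frac{\sigma}{16}\min\{1,\lambda_0\sigma,\lambda_0d\}.$$

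Gap-Nudge$(\lambda_0)$ serves its queue from the front without preemption. An arriving job $j$ joins at the back, unless all of the following hold:

1. Job $j-1$ is still waiting and has never been swapped.
2. $S_j<S_{j-1}$.
3. $A_j<g(A_{j-1}+A_j,\ S_{j-1}-S_j)$.

In that case, job $j$ is placed directly ahead of job $j-1$, and both count as swapped.

We use three properties of $g$. It is nondecreasing in both arguments, it is $\frac18$-Lipschitz in $\sigma$, and $g(\sigma,d)/\sigma^2$ is nonincreasing in $\sigma$.

## 4 Main Results

### 4.1 A Bound on the Arrival Rate Gives Stochastic Improvement

**Theorem 4.1 (Distribution-Free Improvement).** *Fix $\lambda_0>0$. In every stable M/G/1 queue with $\lambda\ge\lambda_0$, Gap-Nudge$(\lambda_0)$ is no worse than FCFS. If $S$ is not deterministic, it stochastically improves upon FCFS. If $S$ is also class I, then*

$$\limsup_{t\to\infty}\frac{\mathbf P\{T^{\text{Gap-Nudge}}>t\}}{\mathbf P\{T^{\rm FCFS}>t\}}<1.$$

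Deterministic sizes must be excluded, because FCFS then coincides with SRPT and minimizes mean response time.

### 4.2 The Exact Arrival Rate Also Gives the Optimal Tail

One might expect a guarantee for all distributions to cost something asymptotically. When $\lambda$ is known, it does not.

**Theorem 4.2 (Distribution-Free Tail Optimality).** *For each $\lambda>0$ there is a randomized, nonpreemptive, non-learning policy, Guarded Boost, that depends only on $\lambda$ and has the following properties for every $S$ with $\lambda\mathbf E[S]<1$.*

*(a) It is no worse than FCFS. If $S$ is not deterministic, it stochastically improves upon FCFS.*

*(b) If $S$ is class I, it is strongly tail-optimal.*

### 4.3 With No Knowledge, FCFS Cannot Be Improved

Say that $\pi$ *coincides with FCFS* in a queue if, almost surely, every job completes at the same time under both policies.

**Theorem 4.3 (Some Knowledge Is Necessary).** *Let $\pi$ be a non-learning policy, possibly preemptive and randomized.*

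*(a) Let $S$ be bounded, with $s_{\min}>0$. If $\pi$ is no worse than FCFS for this $S$ along a sequence of arrival rates tending to $0$, then it coincides with FCFS for this $S$ at every stable arrival rate.*

*(b) If $\pi$ is no worse than FCFS in every stable M/G/1 queue, then it coincides with FCFS in all of them.*

In the language of statistical decision theory, FCFS is admissible among non-learning policies over the family of all M/G/1 queues. It is inadmissible over the subfamily $\lambda\ge\lambda_0$, however small $\lambda_0$ is.

## 5 Proof of Theorem 4.1: Distribution-Free Improvement

Fix $t$. We first bound the saving in terms of harmful events $I_n$ and helpful events $D_n$. We then estimate $I_n$ using the next two arrivals after job $n$, and $D_{n+1}$ using the next three. Lemma 5.4 compares the two estimates.

### 5.1 Intermediate Lemmas

Define the following events for the pair of jobs $n+1$ and $n+2$, writing $\sigma=A_{n+1}+A_{n+2}$:

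$$
\begin{aligned}
E_n&=\{n\le N,\ \ \sigma<V_n,\ \ S_{n+2}<S_{n+1},\ \ A_{n+2}<g(\sigma,S_{n+1}-S_{n+2})\},\\
I_n&=E_n\cap\{V_{n+2}\le t<V_{n+2}+A_{n+2}\},\\
D_n&=E_n\cap\{V_{n+2}-S_{n+1}\le t<V_{n+1}\}\cap\{S_n\le S_{n+1}\}.
\end{aligned}
$$

Each is contained in $\{n\le N\}$, so their probabilities are summable in $n$.

**Lemma 5.1.** $\Delta^{\text{Gap-Nudge}}(t)\ge\sum_{n\ge1}\big(\mathbf P\{D_n\}-\mathbf P\{I_n\}\big)$.

*Proof.* If job $n+1$ has not swapped with job $n$, then jobs $1,\dots,n$ are served first, and they finish a time $V_n$ after job $n$ arrives. So jobs $n+1$ and $n+2$ swap exactly when $E_n$ occurs and jobs $n$ and $n+1$ did not swap. The second condition is automatic if $S_n\le S_{n+1}$.

A swap affects only its two jobs. It replaces their response times $V_{n+1}$ and $V_{n+2}$ by

$$V_{n+1}+S_{n+2}=V_{n+2}+A_{n+2}\qquad\text{and}\qquad V_{n+2}-S_{n+1}.$$

To count response times above $t$, we may match old and new values in either way. We regard $V_{n+2}$ as rising to $V_{n+2}+A_{n+2}$, and $V_{n+1}$ as falling to $V_{n+2}-S_{n+1}$. The rise crosses $t$ only on $I_n$. On $D_n$, the swap takes place and the fall crosses $t$. ∎

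For the next three lemmas, condition on $\mathcal F_n$, with $n\le N$ and $V_n=v$. Let $s\le m\le\ell$ be the sorted values of $S_{n+1},S_{n+2},S_{n+3}$, and put

$$z=v+s+m+\ell-t.$$

Define $H(y,d)=\lambda^2e^{-\lambda y}g(y,d)^2$ for $0<y<v$, and $H(y,d)=0$ otherwise.

**Lemma 5.2 (Harm).**

$$\mathbf P\{I_n\mid\mathcal F_n\}\le\frac47\cdot\frac16\,\mathbf E\big[H(z-\ell,m-s)+H(z-s,\ell-m)+H(z-m,\ell-s)\big].$$

*Proof.* Fix $S_{n+1}>S_{n+2}$. Let $d$ be their difference, and let $y=v+S_{n+1}+S_{n+2}-t$. The pair $(\sigma,a)=(A_{n+1}+A_{n+2},A_{n+2})$ has density $\lambda^2e^{-\lambda\sigma}$ on $0<a<\sigma$. The event $I_n$ requires

$$y\le\sigma<v\qquad\text{and}\qquad\sigma-y<a<g(\sigma,d).$$

This forces $0<y<v$. By the Lipschitz property, the probability is at most

$$\lambda^2e^{-\lambda y}\int_0^\infty\big(g(y,d)-\tfrac78x\big)^+\,dx=\tfrac47H(y,d).$$

Now average over the six equally likely orderings of three i.i.d. sizes. Each of the three pairs appears in the first two positions, in decreasing order, once. Tied pairs contribute nothing, because $H(y,0)=0$. ∎

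Next define

$$\varphi(u)=\lambda^3e^{-\lambda u}\int_{(u-v)^+}^{u}g(\sigma,\ell-s)\,d\sigma\quad\text{for }0<u<v+m,$$

and $\varphi(u)=0$ otherwise.

**Lemma 5.3 (Help).**

$$\mathbf P\{D_{n+1}\mid\mathcal F_n\}\ge\frac16\,\mathbf E\Big[\int_{z-\ell}^{z-s}\varphi(u)\,du\Big].$$

*Proof.* Of the six orderings, keep only $(S_{n+1},S_{n+2},S_{n+3})=(m,\ell,s)$. We may assume $s<\ell$. This ordering meets both size conditions in $D_{n+1}$. Put

$$a=A_{n+3},\qquad\sigma=A_{n+2}+a,\qquad u=A_{n+1}+\sigma.$$

These variables have density $\lambda^3e^{-\lambda u}$ on $0<a<\sigma<u$. The event $E_{n+1}$ says that

$$u-\sigma<v,\qquad u<v+m,\qquad a<g(\sigma,\ell-s).$$

The crossing condition in $D_{n+1}$ says that $u\ge z-\ell$ and $u-a<z-s$. It holds whenever $z-\ell\le u\le z-s$. Integrating over $a$ and $\sigma$ gives $\varphi(u)$. ∎

The following comparison holds for each triple of sizes separately. This is why the job size distribution plays no role.

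**Lemma 5.4 (One Extra Job Pays for the Harm).** *If $\lambda\ge\lambda_0$, then $\mathbf P\{I_n\}\le\frac67\mathbf P\{D_{n+1}\}$ for all $n\ge1$.*

*Proof.* We claim that if $p\ge0$, $0\le q\le m$ and $p+q\le\ell-s$, then

$$\int_{y-p}^{y+q}\varphi(u)\,du\ge\tfrac43H(y,p+q).\tag{5}$$

We may assume $0<y<v$. Write $\bar g=g(y,\ell-s)$, so that $g(\sigma,\ell-s)\ge\bar g\sigma^2/y^2$ for $\sigma\le y$.

For $0<u\le y$, this gives $\varphi(u)\ge\lambda^3e^{-\lambda y}\bar gu^3/(3y^2)$. Since $y^4-((y-p)^+)^4\ge y^3\min\{p,y\}$,

$$\int_{y-p}^{y}\varphi(u)\,du\ge\lambda^2e^{-\lambda y}\,\frac{\bar gy}{12}\min\{\lambda p,\lambda y\}.$$

For $y<u\le y+q$, we have $u<v+m$, and the range of integration defining $\varphi(u)$ contains $(u-y,u)$. By monotonicity, that integral is at least $\int_0^yg(\sigma,\ell-s)\,d\sigma\ge\bar gy/3$. Hence

$$\int_y^{y+q}\varphi(u)\,du\ge\lambda^2e^{-\lambda y}(1-e^{-\lambda q})\frac{\bar gy}{3}\ge\lambda^2e^{-\lambda y}\,\frac{\bar gy}{12}\min\{1,\lambda q\}.$$

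Adding the two bounds and using $\lambda\ge\lambda_0$ gives

$$\int_{y-p}^{y+q}\varphi(u)\,du\ge\lambda^2e^{-\lambda y}\,\frac{\bar gy}{12}\min\{1,\lambda y,\lambda(p+q)\}\ge\frac{16}{12}\lambda^2e^{-\lambda y}\,\bar g\,g(y,p+q).$$

Since $\bar g\ge g(y,p+q)$, this proves (5).

Apply (5) with $(y,p,q)$ equal to

$$(z-\ell,\ 0,\ m-s),\qquad(z-s,\ \ell-m,\ 0),\qquad(z-m,\ \ell-m,\ m-s).$$

The first two intervals tile $[z-\ell,z-s]$, and the third equals it. So the three $H$ terms in Lemma 5.2 sum to at most $\frac32\int_{z-\ell}^{z-s}\varphi$. Since $\frac47\cdot\frac32=\frac67$, Lemma 5.3 completes the proof. ∎

We also need lower bounds on the help. For an integer $k\ge1$, let

$$q_k=\mathbf P\{\ell\le k,\ \ell-s\ge1/k\},\qquad c_k=\frac{\lambda^3\lambda_0\,e^{-\lambda(2k+1)}}{1152\,k^4}.$$

**Lemma 5.5.**

*(a) If $S$ is not deterministic and $t>s_{\min}$, then $\mathbf P\{D_{n+1}\}>0$ for all sufficiently large $n$.*

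*(b) If $k\ge\lambda_0$ and $t\ge2k+1$, then $\mathbf P\{D_{n+1}\}\ge c_kq_k\mathbf P\{R_n\}$ for all $n$.*

*Proof.* (a) Choose $\epsilon>0$ with $\mathbf P\{S>2\epsilon\}>0$. If the first $n$ sizes exceed $2\epsilon$ and their gaps are below $\epsilon$, then $n\le N$ and $V_n>n\epsilon$. So $\{n\le N,\ V_n>t\}$ has positive probability for large $n$.

Independently, $s<\min\{t,\ell\}$ has positive probability. On both events, $z-s>0$ and $z-\ell<v+m$. The nonempty interval $(z-\ell,z-s)$ therefore meets $(0,v+m)$, where $\varphi>0$. Apply Lemma 5.3.

(b) On $R_n$ and the event defining $q_k$, the interval $[z-\ell,z-s]$ has length at least $1/k$ and lies in $(0,2k+1]\subset(0,v)$. By monotonicity of $g$,

$$\int_{z-\ell}^{z-s}\varphi\ge\lambda^3e^{-\lambda(2k+1)}\int_0^{1/k}\!\!\int_0^u\frac{\lambda_0\sigma^2}{16}\,d\sigma\,du=6c_k.$$

Apply Lemma 5.3 again. ∎

### 5.2 Main Proof

*Proof of Theorem 4.1.* Lemmas 5.1 and 5.4 give

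$$\Delta^{\text{Gap-Nudge}}(t)\ge\frac17\sum_{n\ge1}\mathbf P\{D_{n+1}\}\ge0.$$

By (1), Gap-Nudge is no worse than FCFS. If $S$ is not deterministic, Lemma 5.5(a) makes the inequality strict for $t>s_{\min}$.

For such an $S$, fix $k\ge\lambda_0$ with $q_k>0$. By Lemma 5.5(b) and (2), for $t\ge2k+1$,

$$\mathbf P\{T^{\rm FCFS}>t\}-\mathbf P\{T^{\text{Gap-Nudge}}>t\}\ge\frac{c_kq_k}{7}\,\mathbf P\{t<T^{\rm FCFS}\le t+1\}.$$

If $S$ is class I, the last probability is asymptotic to $(1-e^{-\gamma})\mathbf P\{T^{\rm FCFS}>t\}$. ∎

## 6 Proof of Theorem 4.2: Distribution-Free Tail Optimality

Guarded Boost cuts a long busy period into blocks. It sorts most blocks using an estimate of the decay rate. It reserves a vanishing fraction for Gap-Nudge swaps, whose surplus pays for the estimation error.

Rescale time so that $\lambda=1$, and take $\lambda_0=1$ in Section 5.

### 6.1 Scheduling Algorithm: Guarded Boost

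For $n\ge n_0$, put

$$k=k_n=\lceil\log\log n\rceil,\qquad\nu=\lfloor\sqrt n\rfloor,\qquad\eta=n^{-1/6}.$$

Here $n_0$ is a sufficiently large absolute constant. Every requirement on it below is an inequality involving $n$ alone, and none involves $S$ or $t$. These requirements can be met because $k\to\infty$ and $e^{O(k^3)}=n^{o(1)}$.

**Blocks.** We place blocks by systematic sampling [15]. At the start of a busy period, draw $U$ uniformly from $[0,1)$. Let $w_n=\sum_{j=n_0}^{n-1}1/k_j$. Call $n\ge n_0$ a *marker* if $[w_n,w_{n+1})$ meets $U+\mathbb Z$. This has probability $1/k_n$.

The *block* of marker $n$ consists of jobs $n+1,\dots,n+k_n$. Since $w_{n+k_n}\le w_n+1$, the next marker is at least $n+k_n$, so blocks are disjoint.

Each block is independently a *guard block* with probability $1/k_n$, and a *boost block* otherwise. So, independently of the arrivals, $n$ marks a guard block or a boost block with respective probabilities

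$$\alpha_n=k_n^{-2},\qquad\beta_n=k_n^{-1}-k_n^{-2}.$$

**Guard blocks.** Swap jobs $n+1$ and $n+2$ if $E_n$ occurs.

**Boost blocks.** Draw $\xi_n$ uniformly from $(-\eta,\eta)$, and set

$$\tau_n=A_{n-\nu+1}+\dots+A_n,\qquad\hat\theta(\tau)=\frac{\nu-1}{\tau}-1,\qquad\Theta_n=\hat\theta(\tau_n)+\xi_n.$$

Define two events.

- $\mathrm{Act}_n$: we have $n-\nu\le N$, $V_{n-\nu}>3\nu$ and $\Theta_n\in[1/k,k]$.
- $\mathrm{Reg}_n$: the sizes and gaps of jobs $n+1,\dots,n+k$ are all at most $k$, and two of these sizes differ by at least $1/k$.

If both occur, serve the block in the order that minimizes $\sum_{j=1}^ke^{\Theta_nT_{n+j}}$, breaking ties by a fixed rule. Apart from these two kinds of reordering, service is FCFS.

For $n\ge n_0$ we have $\eta<1/k$. So $\mathrm{Act}_n$ implies $\tau_n<\nu$, and hence

$$n\le N\qquad\text{and}\qquad V_n>2\nu>k^2+2k+1.\tag{6}$$

The event $\mathrm{Reg}_n$ is decided within time $k^2$ of job $n$'s arrival. If it occurs, the whole block has arrived by then. By (6), this is before jobs $1,\dots,n$ finish, so the policy needs no knowledge of the future.

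### 6.2 Boost Blocks Do Almost No Harm

The function $\hat\theta$ is the logarithmic derivative of the density of $\tau_n$. So, *given the job sizes and the earlier history*, it is exactly the local decay rate of the density of $V_n$, whatever the size distribution. The next lemma exploits this, in the spirit of Stein's integration by parts [12].

**Lemma 6.1 (Cancellation).** *Let $\psi_\theta(x)$, for $\theta\in[1/k,k]$, be jointly measurable with $|\psi_\theta|\le1$. Suppose that $\psi_\theta(x)=0$ for $|x|>k^2$ and that $\int\psi_\theta(x)e^{-\theta x}dx=0$. Then for $n\ge n_0$,*

$$\big|\mathbf E[\psi_{\Theta_n}(V_n-t);\mathrm{Act}_n]\big|\le\epsilon_n\mathbf P\{R_n\},\qquad\text{where }\epsilon_n=20\eta k^4e^{k^3+k+2}.$$

*Proof.* Let $L=k^2$. Condition on $\mathcal F_{n-\nu}$ and on $S_{n-\nu+1},\dots,S_n$, with $n-\nu\le N$ and $V_{n-\nu}>3\nu$. Then $V_n-t=\tau_0-\tau_n$ for a constant $\tau_0$. The variable $\tau_n$ has density $p(\tau)=\tau^{\nu-1}e^{-\tau}/(\nu-1)!$ on $\tau>0$, and $(\log p)'=\hat\theta$.

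The conditional expectation equals $\frac1{2\eta}\int_{1/k}^kJ(\theta)\,d\theta$, where

$$J(\theta)=\int_{-L}^L\psi_\theta(x)\,p(\tau_0-x)\,\mathbf 1\big(|\theta-\hat\theta(\tau_0-x)|<\eta\big)\,dx.$$

Suppose it is nonzero. Then some positive $\tau$ in $K=[\tau_0-L,\tau_0+L]$ has $0<\hat\theta(\tau)<k+1$, so that $\frac{\nu-1}{k+2}<\tau<\nu-1$. For $n\ge n_0$, it follows that $K\subset[\nu/(2k),2\nu]$.

On $K$ we therefore have $|\hat\theta'|\le4k^2/\nu$. Writing $\theta_0=\hat\theta(\tau_0)$, we get

$$|\hat\theta-\theta_0|\le\delta:=4k^4/\nu\le\eta^2\quad\text{on }K.$$

If $|\theta-\theta_0|\ge\eta+\delta$, then $J(\theta)=0$. For all other $\theta$ we have $|\hat\theta-\theta|\le3\eta$ on $K$. Integrating $(\log p)'$ then gives

$$p(\tau_0-x)=p(\tau_0)e^{-\theta x}(1+r(x)),\qquad|r(x)|\le6\eta L\le1\quad\text{for }|x|\le L.$$

There are two cases.

- If $|\theta-\theta_0|<\eta-\delta$, the indicator is identically $1$. The leading term integrates to zero, so $|J(\theta)|\le12\eta L^2e^{kL}p(\tau_0)$.
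- The remaining $\theta$ form a set of measure at most $4\delta$, on which $|J(\theta)|\le4Le^{kL}p(\tau_0)$.

The conditional expectation is thus at most $20\eta L^2e^{kL}p(\tau_0)$ in absolute value.

Finally, if $\tau_n\in[\tau_0-1,\tau_0)$, then $\tau_n\le2\nu<V_{n-\nu}$, so $R_n$ occurs. Since $\hat\theta\le k+2$ on $K$, this has conditional probability at least $e^{-k-2}p(\tau_0)$. Combine the two bounds and remove the conditioning. ∎

For $1\le j\le k$, let $Y_j=V_{n+j}-V_n$. For any order of the block, define the *offset* of job $n+j$ as the total size of the block's jobs up to and including it in that order, minus $A_{n+1}+\dots+A_{n+j}$. When the block is served in that order, the job's response time is $V_n$ plus its offset. The FCFS offsets are the $Y_j$.

Let $Y_j^\theta$ be the offsets in the order minimizing the sum of $e^{\theta\cdot\text{offset}}$. Offsets and $\mathrm{Reg}_n$ are independent of $\mathcal F_n$ and $\xi_n$. On $\mathrm{Reg}_n$, all offsets lie in $[-k^2,k^2]$. Put

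$$\Phi_n(\theta)=\mathbf E\Big[\sum_{j=1}^k\big(e^{\theta Y_j}-e^{\theta Y_j^\theta}\big);\mathrm{Reg}_n\Big]\ge0.$$

Given that $n$ marks a boost block, that block's contribution to the saving is

$$B_n=\mathbf E\Big[\sum_{j=1}^k\big(\mathbf 1(V_n+Y_j>t)-\mathbf 1(V_n+Y_j^{\Theta_n}>t)\big);\mathrm{Act}_n\cap\mathrm{Reg}_n\Big].$$

**Lemma 6.2.** *For every $S$, every $t$ and every $n\ge n_0$,*

$$B_n\ge\mathbf E\Big[\frac{\Phi_n(\Theta_n)}{1-e^{-\Theta_n}};\mathrm{Act}_n\cap R_n\Big]-\frac{\alpha_n}{16}\mathbf P\{D_{n+1}\}.$$

*Proof.* Define

$$\psi_\theta(x)=\mathbf E\Big[\sum_j\big(\mathbf 1(x>-Y_j)-\mathbf 1(x>-Y_j^\theta)\big);\mathrm{Reg}_n\Big]-\frac{\Phi_n(\theta)}{1-e^{-\theta}}\mathbf 1(0<x\le1).$$

By independence and (6), $B_n$ minus the expectation in the lemma equals $\mathbf E[\psi_{\Theta_n}(V_n-t);\mathrm{Act}_n]$. We bound this error.

The function $\psi_\theta$ vanishes outside $[-k^2,k^2]$. If $t<2k+1$, then (6) shows that the error is zero. So assume $t\ge2k+1$.

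Both terms of $\psi_\theta$ integrate against $e^{-\theta x}$ to $\Phi_n(\theta)/\theta$, so they cancel. On $\mathrm{Reg}_n$, some three jobs of the block satisfy the event defining $q_k$. Hence $\mathbf P\{\mathrm{Reg}_n\}\le k^3q_k$. Using $1-e^{-\theta}\ge1/(2k)$, we obtain $|\psi_\theta|\le3k^5e^{k^3}q_k$.

By Lemmas 6.1 and 5.5(b), the absolute error is at most

$$3k^5e^{k^3}\epsilon_n\,q_k\mathbf P\{R_n\}\le\frac{3k^5e^{k^3}\epsilon_n}{c_k}\,\mathbf P\{D_{n+1}\}.$$

The last coefficient depends only on $n$ and equals $n^{-1/6+o(1)}$. It is below $\alpha_n/16$ for $n\ge n_0$. ∎

*Proof of Theorem 4.2(a).* Reordering a block affects no job outside it. As in Lemma 5.1, a guard block marked by $n$ contributes at least $\mathbf P\{D_n\}-\mathbf P\{I_n\}$. So the saving of Guarded Boost satisfies

$$\Delta(t)\ge\sum_{n\ge n_0}\alpha_n\big(\mathbf P\{D_n\}-\mathbf P\{I_n\}\big)+\sum_{n\ge n_0}\beta_nB_n.$$

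These sums converge absolutely, since $\beta_n|B_n|\le\mathbf P\{n\le N\}$.

Take $n_0$ large enough that $\alpha_{n+1}\ge\frac{55}{56}\alpha_n$. Since $\frac{55}{56}-\frac67-\frac1{16}=\frac1{16}$, Lemmas 5.4 and 6.2 give

$$\Delta(t)\ge\sum_{n\ge n_0}\frac{\alpha_n}{16}\mathbf P\{D_{n+1}\}+\sum_{n\ge n_0}\beta_n\mathbf E\Big[\frac{\Phi_n(\Theta_n)}{1-e^{-\Theta_n}};\mathrm{Act}_n\cap R_n\Big].\tag{7}$$

Both sums are nonnegative. By Lemma 5.5(a), the first is positive if $S$ is not deterministic and $t>s_{\min}$. ∎

### 6.3 Boost Blocks Attain the Optimal Constant

Now fix a class I distribution, and let $\kappa=C^*/C_{\rm FCFS}$. If $S$ is deterministic, Guarded Boost is FCFS and (3) gives $\kappa=1$. So assume that $S$ is not deterministic. Limits in this subsection need not be uniform in $S$.

We use the standard exponential change of measure [14]. A job is *tilted* if its gap is exponential with rate $1+\gamma$ and its size independently has law $e^{\gamma x}F(dx)/(1+\gamma)$. The likelihood ratio for one job with size $S$ and gap $A$ is $e^{\gamma(S-A)}$.

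**Lemma 6.3.** $\displaystyle\liminf_{n\to\infty}\ \inf_{|\theta-\gamma|\le2\eta}\frac{\Phi_n(\theta)}{k}\ge1-\kappa$.

*Proof.* On $\mathrm{Reg}_n$, the cost of each order is $k^3e^{k^3}$-Lipschitz in $\theta\in(0,k]$. So is the minimum over orders. Since $\eta k^3e^{k^3}\to0$, it suffices to treat $\theta=\gamma$.

Write $b=b_\gamma$, and let $Y_j^b$ be the offsets when the block is sorted by arrival time minus $b(\text{size})$. Let $\mathbf Q_j$ be the law under which the block's first $j$ jobs are tilted. It has density $e^{\gamma Y_j}$. The minimizing order costs no more than the Boost order, so

$$\Phi_n(\gamma)\ge\sum_{j=1}^k\mathbf Q_j\{\mathrm{Reg}_n\}-\sum_{j=1}^k\mathbf E_{\mathbf Q_j}\big[e^{\gamma(Y_j^b-Y_j)}\big].\tag{8}$$

Tilted and untilted sizes and gaps all have exponentially bounded tails. Also, under each $\mathbf Q_j$, at least $k/2$ of the sizes are i.i.d. from one of two fixed nondegenerate laws. Hence $\mathbf Q_j\{\mathrm{Reg}_n\}\to1$ uniformly in $j$, and the first sum is $k(1-o(1))$.

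For the second sum, tag job $n+j$ and condition on its size $s$. Describe each other job in the block by its size $x$ and by the distance $r$ between its arrival time and the tagged job's. Under $\mathbf Q_j$:

- The predecessors are the first $j-1$ points of a Poisson process with intensity $e^{\gamma x}\,dr\,F(dx)$. The tagged job passes those with $r<b(s)-b(x)$. Call their total size $X_j$.
- The successors are the first $k-j$ points of an independent Poisson process with intensity $dr\,F(dx)$. Those with $r<b(x)-b(s)$ pass the tagged job. Let $Z$ be the total size of all such points in the untruncated process.

Thus $Y_j^b-Y_j\le Z-X_j$, and $X_j$ increases to a limit $X_\infty$. The exponential formula for Poisson processes gives

$$
\begin{aligned}
\mathbf E[e^{\gamma Z}\mid s]&=\exp\big(\mathbf E[(b(S)-b(s))^+(e^{\gamma S}-1)]\big),\\
\mathbf E[e^{-\gamma X_\infty}\mid s]&=\exp\big(-\mathbf E[(b(s)-b(S))^+(e^{\gamma S}-1)]\big).
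\end{aligned}
$$

The first is bounded in $s$, because $\gamma b(x)(e^{\gamma x}-1)\le1$. Since $\mathbf E[e^{\gamma S}-1]=\gamma$, their product is

$$e^{-\gamma b(s)}\exp\big(\mathbf E[b(S)(e^{\gamma S}-1)]\big).$$

By (3), its average over a tilted $s$ is $\kappa$. Dominated convergence gives $\mathbf E[e^{\gamma(Z-X_j)}]\to\kappa$ as $j\to\infty$. So the second sum in (8) is at most $k(\kappa+o(1))$. ∎

Let $G_n=\{V_{n-\nu}>3\nu,\ |\hat\theta(\tau_n)-\gamma|\le\eta\}$.

**Lemma 6.4.** *For each fixed $n_1\ge n_0$, as $t\to\infty$,*

$$(1-\rho)\sum_{n\ge n_1}\mathbf P\{R_n\cap G_n\}\sim(1-e^{-\gamma})\,C_{\rm FCFS}\,e^{-\gamma t}.$$

*Proof.* By (2), it suffices to show that

$$\sum_{n<n_1}\mathbf P\{R_n\}+\sum_{n\ge n_1}\mathbf P\{R_n\setminus G_n\}=o(e^{-\gamma t}).$$

Let $\mathbf Q$ tilt every job. On $\mathcal F_n$ it has density $e^{\gamma V_n}/(1+\gamma)$. So the left side is at most

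$$(1+\gamma)e^{-\gamma t}\Big(\sum_{n<n_1}\mathbf Q\{V_n>t\}+\sum_{n\ge n_1}\mathbf Q\{V_n>t,\ G_n^c\}\Big).$$

Each term in parentheses tends to $0$ as $t\to\infty$. By dominated convergence, it remains to check that $\sum_n\mathbf Q\{G_n^c\}<\infty$.

Let $\omega=\mathbf E[e^{\gamma(S-A)/2}]$, which is less than $1$ by strict Jensen's inequality. Markov's inequality gives

$$\mathbf Q\{V_{n-\nu}\le3\nu\}\le e^{3\gamma\nu/2}\omega^{\,n-\nu-1}.$$

Under $\mathbf Q$, $\tau_n$ is a sum of $\nu$ exponentials of rate $1+\gamma$. For some $c>0$ and all large $n$, a Chernoff bound gives

$$\mathbf Q\{|\hat\theta(\tau_n)-\gamma|>\eta\}\le2e^{-c\nu\eta^2}.$$

Both bounds are summable, since $\nu\le\sqrt n$ and $\nu\eta^2\sim n^{1/6}$. ∎

*Proof of Theorem 4.2(b).* Fix $\epsilon>0$. For all sufficiently large $n$, the event $R_n\cap G_n$ implies both $\mathrm{Act}_n$ and $|\Theta_n-\gamma|\le2\eta$. Since $\beta_nk_n\to1$, Lemma 6.3 provides an $n_1$, independent of $t$, such that

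$$\frac{\beta_n\Phi_n(\Theta_n)}{1-e^{-\Theta_n}}\ge\frac{1-\kappa-\epsilon}{1-e^{-\gamma}}\quad\text{on }R_n\cap G_n,\text{ for }n\ge n_1.$$

By (7) and Lemma 6.4,

$$\liminf_{t\to\infty}e^{\gamma t}(1-\rho)\Delta(t)\ge(1-\kappa-\epsilon)\,C_{\rm FCFS}.$$

Let $\epsilon\to0$ and apply (1). This gives $\limsup_{t\to\infty}e^{\gamma t}\mathbf P\{T>t\}\le C^*$ under Guarded Boost. The matching lower bound is (4). ∎

## 7 Proof of Theorem 4.3: Some Knowledge Is Necessary

We expand in light traffic, as in [13]. As $\lambda\to0$, the smallest busy periods on which $\pi$ departs from FCFS dominate the comparison. No extra job is then available to pay for the harm done at the highest threshold.

*Proof of Theorem 4.3.* (a) Let $s_{\max}$ be an upper bound on $S$. Describe a busy period with $n$ jobs by its sizes $s_i$, its arrival times $0=r_1<\dots<r_n$, and the policy's seed. The law of these data on $\{N=n\}$ is

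$$\lambda^{n-1}e^{-\lambda(s_1+\dots+s_n)}\,d\mu_n.$$

Here $\mu_n$ is the product of $F^{\otimes n}$, Lebesgue measure on $(r_2,\dots,r_n)$ and the law of the seed, restricted to $r_{i+1}<s_1+\dots+s_i$ for all $i<n$. It does not depend on $\lambda$. Its mass is at most

$$\frac{(ns_{\max})^{n-1}}{(n-1)!}\le e^ns_{\max}^{n-1}.$$

Suppose $\pi$ does not coincide with FCFS. Let $n$ be the least integer for which their completion times differ on a set of positive $\mu_n$-measure.

*Step 1: reduction to $n$ jobs.* For real $t$, let $c(x)=(x-t)^+$, and let

$$\Psi_t=\sum_{i\le N}\big(c(T_i^\pi)-c(T_i^{\rm FCFS})\big).$$

If $\pi$ is no worse than FCFS, then $\mathbf E[\Psi_t]\le0$, because $c$ is nondecreasing.

Busy periods with fewer than $n$ jobs contribute nothing to this expectation. Since $|\Psi_t|\le N^2s_{\max}$, those with more than $n$ jobs contribute $O(\lambda^n)$. Divide by $\lambda^{n-1}$ and let $\lambda\to0$ along the given sequence. This yields

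$$\int\Psi_t\,d\mu_n\le0\quad\text{for every real }t.\tag{9}$$

*Step 2: a threshold that violates (9).* List the jobs in the order in which $\pi$ completes them, breaking ties by index. Form a *virtual schedule* that runs them back to back in that order from time $0$, ignoring arrival times. No job finishes later in the virtual schedule than under $\pi$. For the arrival order, the virtual schedule is FCFS.

If the completion order is the arrival order $\mu_n$-almost everywhere, then $\Psi_0\ge0$, with strict inequality on a set of positive measure. This contradicts (9).

Otherwise, sort the virtual schedule into arrival order by repeatedly exchanging the leftmost adjacent inverted pair. Consider one such step. It involves jobs $i<j$, with $j$ initially first, that together finish at some time $C$. It lowers the total cost by

$$\big[c(C-r_i)-c(C-r_j)\big]+c(C-s_i-r_j)-c(C-s_j-r_i).\tag{10}$$

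Let $\zeta$ be the largest value of $C-r_i$ over all steps. Let $\zeta^*$ be the essential supremum of $\zeta$ on the set where at least one step is needed. It is finite, because $|\zeta|\le ns_{\max}$. Choose

$$t=\zeta^*-s_{\min}.$$

Almost everywhere, every step has $C-s_j-r_i\le t$, so the last term of (10) vanishes. Since $r_i<r_j$, the expression (10) is then nonnegative, and it is positive whenever $C-r_i>t$.

Hence $\Psi_t\ge0$ almost everywhere, and $\Psi_t>0$ on $\{\zeta>t\}$. That set has positive measure, which contradicts (9).

(b) Given any $S$, apply (a) to $S$ conditioned on $[1/k,k]$, for each sufficiently large $k$. It follows that $\pi$ agrees with FCFS on almost every busy period whose sizes all lie in $[1/k,k]$. Every finite busy period has this property for some $k$. ∎

## 8 Gap-Nudge in Practice

Gap-Nudge needs only the last three arrival times, the last two sizes and one flag. Underestimating the arrival rate never endangers its guarantee.

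Our bound on $\Delta(t)$ concerns a single busy period. So suppose an adversary picks a new stable workload, with $\lambda\ge\lambda_0$, before each busy period. In every busy period and for every $t$, the expected number of response times above $t$ is still no larger than under FCFS.

Fixed tunings of Nudge and $\theta$-Boost have no such guarantee, even at a known arrival rate.

**Proposition 8.1.** *Fix $\lambda>0$. Consider Nudge with any fixed thresholds $0<x_1\le x_2<x_3$, or $\theta$-Boost with any fixed $\theta>0$. There is a bounded $S$ with $\rho<1$ for which the policy's tail constant exceeds $C_{\rm FCFS}$.*

*Proof.* We let a fraction $1-p$ of the jobs have size at most $\delta$, and give the others a fixed bounded distribution. As $p\to0$, the decay rate tends to that of the small jobs alone, which tends to $\infty$ as $\delta\to0$.

For Nudge, use continuous densities, with $\delta<x_1$ and the rare jobs in $[x_2,x_3)$. Let $M_{\rm small}$ and $M_{\rm large}$ be the means of $e^{\gamma S}$ within the two groups. By [1, Theorem 4.3], $C_{\rm FCFS}-C_{\rm Nudge}$ has the sign of

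$$\frac{\lambda}{\lambda+\gamma}\big(1-M_{\rm large}^{-1}\big)-\big(1-M_{\rm small}^{-1}\big).$$

In the limit $p\to0$ we have $M_{\rm small}=1+\gamma/\lambda$. The expression is then at most $(\lambda-\gamma)/(\lambda+\gamma)$, which is negative for small $\delta$.

For $\theta$-Boost, use the two sizes $\delta$ and $1$, and let $h=b_\theta(\delta)-b_\theta(1)$. The ratio (3) equals

$$\Big(1+\frac{p\lambda e^{\gamma}(e^{\gamma h}-1)}{\lambda+\gamma}\Big)\exp\big(-p\lambda h(e^\gamma-1)\big).$$

This exceeds $1$ for small $p$ if $e^{\gamma h}-1>(\lambda+\gamma)h$ at $p=0$. That inequality holds for small $\delta$. ∎

Our policies are conservative. Condition 2 of Gap-Nudge holds with probability at most $1/2$, and condition 3 then holds with probability at most $1/16$. So at most one arrival in $32$ triggers a swap, and one should expect modest gains. We have not optimized the constant $16$. Guarded Boost establishes what is possible, but our $n_0$ is far too large for use.

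## 9 Conclusion

In the M/G/1 with known job sizes, stochastic improvement upon FCFS does not require knowledge of the job size distribution. A positive lower bound on the arrival rate suffices for every non-deterministic distribution. The exact arrival rate also gives the optimal tail for every class I distribution. A non-learning policy with no knowledge at all cannot improve upon FCFS in one queue without being worse at some threshold in another.

Two questions remain open. Does a lower bound on the arrival rate suffice for Theorem 4.2? And can knowledge of the load replace knowledge of the arrival rate in Theorem 4.1? Our argument does not cover that case, because a given load can be carried by arbitrarily rare arrivals.
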